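# Three-dimensional discrete Coulomb friction is FIXP-complete and algebraically universal

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the discrete three-dimensional Coulomb friction problem, a complementarity problem over circular cones, with a symmetric positive definite matrix $W$. Fix any rational friction coefficient $\mu=\tan\theta>0$ and any rational bound $\kappa>\cot^2(\theta/2)$ on the condition number of $W$. We prove that computing a solution is FIXP-complete, and that deciding whether a system whose contacts can all stick can also move is $\exists\mathbb R$-complete. Every nonempty compact semialgebraic set defined over the rationals is a one-to-one coordinate projection of a solution set. On some instances, replacing the friction disc by an inscribed regular polygon of even order changes the forces by a constant, unless the order is doubly exponential in the number of contacts. The bound on $\kappa$ is sharp for universality: if the condition number is at most $\cot^2(\theta/2)$, the problem is exactly a convex circular cone optimization problem.

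**Keywords:** Circular cone, Coulomb friction, Complementarity problem, FIXP, Existential theory of the reals

**Mathematics Subject Classification:** 90C33, 90C60, 74M10

## 1. Introduction

The discrete Coulomb friction problem asks for contact forces in a product of circular cones that are compatible with a linear relation between forces and velocities. Let $\mu=\tan\theta>0$ and let $D$ be the closed unit disc $B\subset\mathbb R^2$. The friction cone is

$$\mathcal Q_\theta:=\{(r_0;\bar r)\in\mathbb R\times\mathbb R^2:\ \|\bar r\|\le\mu r_0\}.$$

A force $r=(r_0;\bar r)$ and a velocity $u=(u_0;\bar u)$ obey the contact law if

$$r_0\ge0,\quad u_0\ge0,\quad r_0u_0=0,\qquad \bar r\in\mu r_0D,\quad \bar u^T(y-\bar r)\ge0\ \text{ for all } y\in\mu r_0D. \tag{1}$$

Given a symmetric positive definite $W\in\mathbb R^{3N\times3N}$ and $q\in\mathbb R^{3N}$, the problem is

$$\text{find } r=(r^1;\dots;r^N)\ \text{ such that, with } u=Wr+q,\ \text{ every pair } (r^j,u^j) \text{ obeys (1).} \tag{FC}$$

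Both a time step of a mechanical system and the static problem for a discretized elastic structure take this form when the contact constraints are independent [2].

The law (1) says that $r\in\mathcal Q_\theta$ is complementary to $(u_0+\mu\|\bar u\|;\bar u)$ in the dual cone [11]. Dropping the term $\mu\|\bar u\|$ gives a convex problem [4], which belongs to circular cone optimization (CCO). Kheirfam [17] gave a full Nesterov-Todd step method for CCO with $O(\sqrt N\log(1/\epsilon))$ iterations from a well-centered start, and cited grasping [20] as an application. The angle plays no role in that bound, because a change of inner product makes the cone symmetric. This leaves open what the circular cone costs under the actual friction law.

Haslinger [15] and Ligurský [21] proved uniqueness for small friction coefficients in discretized elasticity. Klarbring [19] and Hild and Renard [16] analyzed small examples with several solutions. Baraff [7] proved NP-hardness for an acceleration-level model of rigid bodies, which need not have a solution. Stewart and Trinkle [26] and Anitescu and Potra [5] replaced the disc by a polygon and obtained solvable linear complementarity problems. For a rational polygon, such a problem has a rational solution of polynomial size. Algorithms that retain the disc are given in [2, 3, 9, 25]. Pang and Trinkle [23] introduced strong stability for rigid bodies, which requires that no solution set the system in motion.

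In this paper we determine the complexity of (FC) with the disc retained. Let $\mu>0$ be rational, put

$$\kappa^*:=\cot^2(\theta/2),$$

and fix a rational $\kappa>\kappa^*$. For rational instances with $\operatorname{cond}(W)\le\kappa$ we prove the following.

- Every nonempty compact semialgebraic set defined over $\mathbb Q$ is a one-to-one coordinate projection of a solution set (Theorem 3).
- Inscribed regular polygons of even order may need $2^{2^{\Omega(N)}}$ sides to achieve a fixed accuracy (Theorem 4).
- Computing a solution is FIXP-complete, and computing a point within a certain fixed distance of a solution is $\mathrm{FIXP}_a$-complete. Hardness holds for sparse $W$ and data from a fixed finite set (Theorem 5).
- If all contacts can stick, deciding whether there is also a moving solution is $\exists\mathbb R$-complete (Theorem 6).

For $\operatorname{cond}(W)\le\kappa^*$, by contrast, (FC) is exactly a CCO problem and its solution set is convex (Theorem 1). To our knowledge, no FIXP-completeness, $\exists\mathbb R$-completeness or algebraic universality theorem has been published for frictional contact. Our results concern general matrices $W$. We make no claim about special families such as finite element discretizations of a homogeneous body.

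The main difficulty is that $W$ is symmetric, so every influence of one contact on another is returned. We show that a sliding contact can transmit a number in one direction with no error. Its $2\times2$ block is of the classical kind that admits a continuum of solutions [16, 19]. Several later steps adapt known ideas: circuits with cycles [12, 13], multiplication by similar triangles as in Mnëv's theorem [22], and Robbins' construction of prescribed fixed point sets [24]. The closest universality results that we know concern Nash equilibria [10, 27].

Section 2 collects properties of the contact law and gives the convex reformulation. Section 3 presents the simulation on which the other results rest. Section 4 analyzes solution sets, and Section 5 derives the complexity results.

We write $\Pi_D$ for the Euclidean projection onto $D$, $[a]:=\max\{-1,\min\{1,a\}\}$ for clipping, and $\mathbf 1$ for the all-ones vector. The Lorentz cone is $\mathcal L:=\{(x_0;\bar x):\|\bar x\|\le x_0\}$. Throughout,

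$$c:=1+\mu^2,\qquad \lambda_\pm:=c\pm\sqrt c,\qquad\text{so that}\quad \lambda_+/\lambda_-=\kappa^*.$$

## 2. Algebraic properties of the contact law

### 2.1. Basic facts and existence

To treat polygons together with the disc, we call a compact convex set $D\subseteq B$ *admissible* if it contains $(\pm1;0)$ and is symmetric about the first axis. The law (1) and the problem (FC) make sense for every admissible $D$. Unless another set is named, $D=B$.

**Lemma 1.** *Let $D$ be admissible and let $(r,u)$ obey (1).*

*(i) We have $r^Tu\le0$ and $|r_1|\le\mu r_0$.*

*(ii) If $u_2=cr_2$, then $r_2=u_2=0$. In that case $r_1=-\mu r_0$ if $u_1>0$, and $r_1=\mu r_0$ if $u_1<0$.*

*(iii) If $D=B$ and $r\in\operatorname{int}\mathcal Q_\theta$, then $u=0$.*

*Proof.* For (i), take $y=0$ in (1) and use $D\subseteq B$. For (ii), the choice $y=(r_1;-r_2)$ gives $r_2u_2\le0$, so $r_2=u_2=0$. Then take $y=(\mp\mu r_0;0)$. In (iii), $r_0>0$ gives $u_0=0$, and a linear function that is minimized at an interior point of a disc vanishes. □

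The next proof uses a variant of the fixed point formulation of Alart and Curnier [3].

**Lemma 2.** *For admissible $D$, the solution set of (FC) is nonempty and compact. Every solution satisfies $\|r\|\le\|q\|/\lambda_{\min}(W)$.*

*Proof.* The bound follows from $r^T(Wr+q)\le0$, and the solution set is closed. Choose $R>\|q\|/\lambda_{\min}(W)$. On the box given by $r_0^j\in[0,R]$, $\bar r^j\in[-\mu R,\mu R]^2$ and $y^j\in[-1,1]^2$, consider the continuous self-map

$$r_0^j\mapsto\min\{R,\max\{0,r_0^j-u_0^j\}\},\qquad \bar r^j\mapsto\mu r_0^jy^j,\qquad y^j\mapsto\Pi_D(y^j-\bar u^j), \tag{2}$$

where $u=Wr+q$. It has a fixed point by Brouwer's theorem.

At any fixed point, $y^j$ minimizes $y\mapsto y^T\bar u^j$ over $D$, so the tangential part of (1) holds. Also $r_0^ju_0^j\le0$. Hence $r^Tu\le0$, which gives $\|r\|<R$. The upper bound in (2) is therefore inactive, and the normal part of (1) holds. □

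### 2.2. A convex reformulation for well-conditioned matrices

Multiplying $W$ and $q$ by the same positive number does not change the solutions. So if $\operatorname{cond}(W)\le\kappa^*$, we may assume that the spectrum of $W$ lies in $[\lambda_-,\lambda_+]$. Introduce one extra variable $\sigma_j$ for each contact, and put

$$a^j:=\Big(\mu r_0^j+\frac{\sigma_j}{2c};\ \bar r^j-\frac{\bar u^j}{2c}\Big),\qquad b^j:=(\sigma_j;\bar u^j),\qquad \Gamma(r,\sigma):=\sum_{j=1}^N\big(c\,r_0^ju_0^j+(a^j)^Tb^j\big),$$

where $u=Wr+q$.

**Theorem 1.** *Let the spectrum of $W$ lie in $[\lambda_-,\lambda_+]$. Then $\Gamma$ is a convex quadratic function. The solutions of (FC) are exactly the $r$-parts of the minimizers of*

$$\min\{\Gamma(r,\sigma):\ r_0^j\ge0,\ u_0^j\ge0,\ a^j\in\mathcal L,\ b^j\in\mathcal L,\ j=1,\dots,N\}. \tag{3}$$

*In particular, the solution set of (FC) is convex.*

*Proof.* For one contact, expanding both sides verifies the identity

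$$2\big(c\,r_0u_0+a^Tb\big)=\big(2c\,r^Tu-\|u\|^2-\mu^2c\|r\|^2\big)+u_0^2+\frac1c(\mu cr_0+\sigma)^2+\frac{\mu^2}{c}\|c\bar r-\bar u\|^2 .$$

The quadratic part of $\Gamma$ is obtained by putting $u=Wr$. Summed over the contacts, the first bracket on the right becomes $r^T(W-\lambda_-I)(\lambda_+I-W)r\ge0$. Thus $\Gamma$ is convex.

Each term of $\Gamma$ is nonnegative on the feasible set of (3). If $r$ solves (FC), take $\sigma_j=\|\bar u^j\|$. Then

$$a^j=(\mu r_0^j;\bar r^j)+\frac1{2c}(\sigma_j;-\bar u^j)\in\mathcal L,\qquad (a^j)^Tb^j=\mu r_0^j\|\bar u^j\|+(\bar r^j)^T\bar u^j=0 .$$

By Lemma 2 the optimal value is therefore zero, and every solution gives a minimizer.

Conversely, at a minimizer each contact satisfies $r_0u_0=0$ and $a^Tb=0$. There are three cases.

- If $b=0$, then $\bar u=0$ and $(\mu r_0;\bar r)=a\in\mathcal L$, so (1) holds.
- If $b\in\operatorname{int}\mathcal L$, then $a=0$. This gives $\mu r_0=-\sigma/(2c)<0$, which is impossible.
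- Otherwise $\sigma=\|\bar u\|>0$ and $a$ is a multiple of $(\sigma;-\bar u)$. Then so is $(\mu r_0;\bar r)$. Hence $\bar r=-\mu r_0\bar u/\|\bar u\|$, and (1) holds. □

One further cone represents the convex quadratic objective. Thus (3) is a CCO problem with $4N+1$ cones, in the class studied in [17].

## 3. An exact simulation of projection networks

From now on, $\mu>0$ and $\kappa>\kappa^*$ are fixed rational numbers. We show that contact problems with $\operatorname{cond}(W)<\kappa$ can reproduce nonsymmetric interactions exactly.

### 3.1. Networks

A *network* with $k$ nodes consists of a matrix $M\in\mathbb R^{2k\times2k}$ and a vector $d\in\mathbb R^{2k}$, with entries in $\frac12\mathbb Z$, such that

$$|d_i|+\sum_l|M_{il}|\le16\quad\text{and}\quad\sum_l|M_{li}|\le16\qquad\text{for all } i .$$

In particular, $\|M\|\le16$. An *equilibrium* for an admissible $D$ is a vector $y=(y^1;\dots;y^k)$, with $y^j\in\mathbb R^2$, such that

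$$y^j=\Pi_D\big((My+d)^j\big),\qquad j=1,\dots,k. \tag{4}$$

Superscripts refer to two-dimensional blocks and subscripts to scalar coordinates. Since $\Pi_D(a;0)=([a];0)$, a node can impose a scalar equation of the form $w=[\text{affine expression}]$.

### 3.2. The contact problem of a network

Fix a rational $\varepsilon\in(0,1/16)$, depending only on $\mu$ and $\kappa$, such that

$$65c\varepsilon<\lambda_-,\qquad \frac{\lambda_++65c\varepsilon}{\lambda_--65c\varepsilon}<\kappa. \tag{5}$$

We use $N=3k$ contacts. There are $k$ *node contacts* with forces $p^j=(p_0^j;\bar p^j)$, and $2k$ *relay contacts* with forces $s^i=(s_0^i;s_1^i;s_2^i)$. Write $r=(p;s)$ and $\bar p=(\bar p^1;\dots;\bar p^k)$. Define $z,g,t\in\mathbb R^{2k}$ by

$$z_i:=-s_1^i,\qquad g_i:=\mu s_0^i+s_1^i,\qquad t:=\frac12\mathbf 1+\frac1{64}\Big(\frac1\varepsilon M\bar p+d\Big).$$

Here $z_i$ is the number carried by relay $i$, and $t_i$ is the number it should carry. The slack $g_i$ vanishes when the relay slides in the positive first direction.

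We define $W$ and $q$ by $Wr+q=\nabla E(r)$, where

$$\begin{aligned}E(r):={}&\frac c2\|p\|^2-\frac{c\varepsilon}{\mu}\sum_jp_0^j+\frac12\sum_i\big(g_i^2+cz_i^2+c(s_2^i)^2\big)-c\,\mathbf 1^Tz\\&-64c\varepsilon\,\bar p^T\Big(z-\frac12\mathbf 1\Big)+\varepsilon^2g^T(z-t).\end{aligned} \tag{6}$$

With $G_i:=g_i+\varepsilon^2(z_i-t_i)$, the velocity $u^i$ of relay $i$ is

$$u_0^i=\mu G_i,\qquad u_1^i=G_i+c(1-z_i)+64c\varepsilon\bar p_i-\varepsilon^2g_i,\qquad u_2^i=cs_2^i. \tag{7}$$

The velocities $v^j$ of the node contacts are given by

$$v_0^j=c\Big(p_0^j-\frac\varepsilon\mu\Big),\qquad \bar v=c\bar p-64c\varepsilon\Big(z-\frac12\mathbf 1\Big)-\frac{\varepsilon}{64}M^Tg. \tag{8}$$

**Lemma 3.** *The matrix $W$ is symmetric, and its spectrum lies in $[\lambda_--65c\varepsilon,\lambda_++65c\varepsilon]$. Hence it is positive definite with $\operatorname{cond}(W)<\kappa$. Each row of $W$ has at most 66 nonzero entries. All entries of $W$ and $q$ belong to a finite set of rationals depending only on $\mu$ and $\kappa$.*

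*Proof.* The Hessian of the first line of (6) is block diagonal, with blocks $cI$ and

$$W_0:=\begin{pmatrix}\mu^2&\mu&0\\ \mu&1+c&0\\0&0&c\end{pmatrix}.$$

The leading $2\times2$ block of $W_0$ has trace $2c$ and determinant $c^2-c$. So the eigenvalues of $W_0$ are $\lambda_-$, $c$ and $\lambda_+$.

The quadratic part of the second line of (6) is

$$-64c\varepsilon\,\bar p^Tz+\varepsilon^2g^Tz-\frac\varepsilon{64}g^TM\bar p .$$

Since $\|z\|\le\|s\|$ and $\|g\|\le\sqrt c\,\|s\|$, its Hessian has norm at most

$$64c\varepsilon+2\sqrt c\,\varepsilon^2+\frac{\sqrt c\,\varepsilon}4\le65c\varepsilon .$$

The remaining claims follow from (7) and (8), because each row and column of $M$ has at most 32 nonzero entries, all from a fixed finite set. □

### 3.3. Exactness of the simulation

Symmetry of $W$ produces two unwanted terms: $64c\varepsilon\bar p_i$ in (7) and $\frac{\varepsilon}{64}M^Tg$ in (8). The first only changes the speed of a sliding relay, and the second vanishes when all relays slide. The proof below shows that every relay slides in every solution.

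**Theorem 2.** *For every network and every admissible $D$, the map $r\mapsto y=\bar p/\varepsilon$ is a bijection from the solutions of (FC), with the data defined by (6), onto the equilibria of the network. In every solution, $p_0^j=\varepsilon/\mu$ for all $j$ and $u_1^i>0$ for all $i$.*

*Proof.* Let $r$ be a solution. The normal part of (1) and the first equation of (8) give $p_0^j=\varepsilon/\mu$. Hence $y^j\in D$, all coordinates of $y$ lie in $[-1,1]$, and

$$\tfrac14\le t_i\le\tfrac34\qquad\text{for all } i .$$

Fix a relay $i$. If $u_0^i>0$, then $s^i=0$, and (7) gives $u_0^i=-\mu\varepsilon^2t_i<0$, a contradiction. Thus $G_i=0$, that is,

$$g_i=\varepsilon^2(t_i-z_i).$$

By Lemma 1(i) we have $g_i\ge0$, so $z_i\le t_i$. Substitution in (7) yields

$$u_1^i=c(1-t_i)+(c-\varepsilon^4)(t_i-z_i)+64c\varepsilon^2y_i\ \ge\ c\Big(\frac14-64\varepsilon^2\Big)>0. \tag{9}$$

Lemma 1(ii) now gives $s_2^i=0$ and $g_i=0$. Therefore $z_i=t_i$, and

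$$s^i=(t_i/\mu;\,-t_i;\,0). \tag{10}$$

In particular, $r$ is determined by $y$.

With $g=0$ and $z=t$, the second equation of (8) becomes

$$\bar v=c\varepsilon\,(y-My-d). \tag{11}$$

The tangential law at node contact $j$ thus says that $y^j\in D$ and

$$\big(y^j-(My+d)^j\big)^T(y'-y^j)\ge0\qquad\text{for all } y'\in D .$$

This is (4).

Conversely, let $y$ be an equilibrium. Put $p^j=(\varepsilon/\mu;\varepsilon y^j)$ and define $s^i$ by (10). Then $g=0$ and $z=t$. Hence $u_0^i=u_2^i=0$, and $u_1^i>0$ by (9), so every relay obeys (1). Finally, $v_0^j=0$ and (11) holds, so every node contact obeys (1). □

## 4. Analysis of the solution sets

We first show that networks over the disc perform exact arithmetic. We then characterize the projections of solution sets and compare the disc with polygons.

### 4.1. Arithmetic over the disc

A *circuit* has finitely many variables with values in $[-1,1]$. Each variable $w$ is the output of exactly one gate, of one of the forms

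$$w=1,\qquad w=a,\qquad w=-a,\qquad w=a/2,\qquad w=[a+b],\qquad w=ab,$$

where $a$ and $b$ are variables. Cycles are allowed. A *solution* is an assignment that satisfies all gates. For example, the gate $w=w$ leaves $w$ free.

We repeatedly use the following observation, which we call *feedback*. For $x\in[-1,1]$,

$$x=[x-f]\iff f=0,\quad\text{or}\quad x=-1 \text{ and } f\ge0,\quad\text{or}\quad x=1\text{ and } f\le0. \tag{12}$$

In particular, if $f$ has the sign of $x-x^*$ for some $x^*\in[-1,1]$, then (12) holds exactly when $x=x^*$.

**Lemma 4.** *From a circuit one can construct, in polynomial time, a network whose equilibria for $D=B$ correspond bijectively to the solutions of the circuit. Each variable of the circuit is the first coordinate of a node.*

*Proof.* By inserting chains of copy gates, we may assume that each variable occurs at most twice as an input. A gate other than a product is a single scalar node. Replace a gate $w=ab$ by the four nodes

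$$\alpha=\Pi_B\big(\alpha+(3;a)\big),\qquad \beta=\Pi_B\big(\beta+(2+b;x)\big),\qquad x=[x+\alpha_2-\beta_2],\qquad w=[3x-2a].$$

The first two equations say that $\alpha$ and $\beta$ are the points of the circle with outer normals $(3;a)$ and $(2+b;x)$. On the right half of the circle, the second coordinate is a strictly increasing function of the slope of the normal. Hence $\beta_2-\alpha_2$ has the sign of

$$x-\frac{a(2+b)}3 .$$

Since $|a(2+b)/3|\le1$, feedback gives $x=a(2+b)/3$, and then $w=ab$. Thus the four equations have exactly one solution for each pair $(a,b)$. The row and column bounds of Section 3.1 hold. □

This proof applies to every admissible $D$ with a smooth, strictly convex boundary. Consequently, the construction in Theorem 3 and the hardness statements in Theorem 5 also hold for such anisotropic friction laws.

**Lemma 5.** *(i) For a polynomial $f$ with rational coefficients, an acyclic circuit computes a positive multiple of $f$ on $[-1,1]^k$. For bounded degree, it can be constructed in polynomial time.*

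*(ii) An acyclic circuit computes $\max\{a,0\}$.*

*(iii) Every real algebraic number in $[-1,1]$ is the value of a variable in a circuit with exactly one solution.*

*Proof.* For (i), clear denominators and expand the coefficients in binary. Then $f$ is a sum of terms, each equal to $\pm2^j$ times a monomial. Choose $L$ so that $2^L$ is at least the sum of the absolute values of the coefficients. The terms of $2^{-L}f$ are computed by products, halvings and negations. All partial sums lie in $[-1,1]$, so clipping is inactive.

For (ii), use $\max\{a,0\}=[[a-1]+1]$.

For (iii), let $P$ be the minimal polynomial of the number $\alpha$. Choose rationals $a_0$ and $a_1>0$ such that $\alpha$ is the only root of $P$ in $[a_0-a_1,a_0+a_1]$. The root is simple. Hence one of $\pm P(a_0+a_1x)$ has the sign of $x-(\alpha-a_0)/a_1$ on $[-1,1]$. By (i), feedback forces $x=(\alpha-a_0)/a_1$. A second feedback, with a positive multiple of $w-a_0-a_1x$, forces $w=\alpha$. □

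### 4.2. Universality

By Lemma 2 and the Tarski-Seidenberg theorem, a coordinate projection of the solution set of a rational instance is nonempty, compact and semialgebraic over $\mathbb Q$. The next theorem shows that there is no other restriction.

**Theorem 3.** *Let $\mu>0$ and $\kappa>\kappa^*$ be rational. Let $S\subset\mathbb R^k$ be a nonempty compact semialgebraic set defined over $\mathbb Q$. There is a rational instance of (FC) with $\operatorname{cond}(W)<\kappa$ such that*

$$r\mapsto(r_1^1,\dots,r_1^k)$$

*maps its solution set homeomorphically onto $S$.*

*Proof.* After a rational dilation, assume $S\subseteq[-1,1]^k$. The finiteness theorem [8, Theorem 2.7.2] states that a closed semialgebraic set over a real closed field is a finite union of sets defined by finitely many non-strict polynomial inequalities. Applying it over the real algebraic numbers and transferring to $\mathbb R$, we obtain

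$$S=\bigcup_i\bigcap_j\{x:f_{ij}(x)\ge0\}$$

with algebraic coefficients, which we scale into $[-1,1]$. Also by transfer, $S$ contains a point $a$ with algebraic coordinates.

Generate these coefficients and coordinates by Lemma 5(iii), and regard them as additional inputs. By Lemma 5(i) and (ii), a circuit computes

$$h(x)=\prod_i\Big[\sum_j\max\{0,-\gamma_{ij}f_{ij}(x)\}\Big]$$

for some constants $\gamma_{ij}>0$. On $[-1,1]^k$, the function $h$ is nonnegative and vanishes exactly on $S$. Close the circuit with

$$x_l=\big[x_l-\tfrac12h(x)(x_l-a_l)\big],\qquad l=1,\dots,k .$$

Every $x\in S$ satisfies these equations. If $h(x)>0$, feedback would force $x=a$, contradicting $h(a)=0$. All other variables are determined by $x$. So the solutions of the circuit correspond bijectively to the points of $S$.

Apply Lemma 4 and Theorem 2, and list the node contacts of $x_1,\dots,x_k$ first. The stated projection is then a bijection onto $\varepsilon S$. Multiplying $q$ by a positive rational multiplies all solutions by that rational, which removes $\varepsilon$ and the initial dilation. A continuous bijection from a compact set onto $S$ is a homeomorphism. □

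**Corollary 1.** *Under the same assumptions on $\mu$ and $\kappa$, every real algebraic number is a force component in a uniquely solvable rational instance with $\operatorname{cond}(W)<\kappa$.*

By Theorem 1, the conclusion of Theorem 3 fails for nonconvex $S$ when $\kappa\le\kappa^*$.

The matrices in Theorem 3 are mechanically realizable if interior nodes and arbitrary spring constants are allowed. A positive semidefinite quadratic form that vanishes on infinitesimal rigid motions is the response of a spring network [14]. Add three non-collinear terminals, and apply the form $W^{-1}$ to the contact displacements relative to the rigid motion fitted to those terminals by least squares. Pinning the three terminals gives a structure with compliance $W$.

### 4.3. Polygonal friction cones

For even $m\ge4$, let $D_m$ be the convex hull of the $m$-th roots of unity. This set is admissible.

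We need one consequence of Baker's theorem on linear forms in logarithms [6, Theorem 3.1]. If $\xi$ is an algebraic number of modulus one and is not a root of unity, there is a constant $C>0$ such that $|\xi^m-1|\ge m^{-C}$ for all $m\ge2$. The amplification by repeated square roots below is an idea used for fixed point problems in [12].

**Theorem 4.** *Let $\mu>0$ and $\kappa>\kappa^*$ be rational, and let $\varepsilon$ be the constant in (5). For every $k\ge1$ there is an instance with $O(k)$ contacts and the properties in Lemma 3 such that:*

*(i) for $D=B$ it has a unique solution $r^*$;*

*(ii) for every even $m$ with $4\le m\le2^{2^k}$, every solution $r$ for $D=D_m$ satisfies $\|r-r^*\|_\infty\ge\varepsilon$.*

*Proof.* The number $\xi=(3+4i)/5$ is not an algebraic integer, so it is not a root of unity. Let $C$ be its constant, and put $n=k+\lceil\log_2(2C+2)\rceil$. Consider the network with nodes

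$$\alpha^0=\Pi_D(3;4),\qquad \alpha^j=\Pi_D(2;x_j),\qquad w_j=\big[w_j+x_{j-1}-(1-\alpha_1^j)\big],\qquad j=1,\dots,n,$$

where $x_0:=5-3\alpha_1^0-4\alpha_2^0$ and $x_j:=1+w_j$ are abbreviations.

For $D=B$ we have $x_0=0$, and $1-\alpha_1^j>0$ whenever $x_j>0$. By (12) and induction, $x_j=0$ for all $j$. This determines the equilibrium.

Now let $D=D_m$. Each vertex $\zeta$ of $D_m$ satisfies

$$|\xi-\zeta|\ge\frac{|\xi^m-1|}m\ge m^{-C-1}.$$

Viewing $\xi$ and $\zeta$ as unit vectors, we have $1-\xi^T\zeta=|\xi-\zeta|^2/2$. Since $\alpha^0$ is a convex combination of vertices,

$$\frac{x_0}2=\frac52(1-\xi^T\alpha^0)\ge m^{-2C-2}.$$

The point $\alpha^j$ is at least as close to $(2;x_j)$ as $(1;0)$ is. Therefore $(2-\alpha_1^j)^2\le1+x_j^2$, and so $1-\alpha_1^j\le x_j^2/2$. By (12), either $x_j=2$ or $x_{j-1}\le1-\alpha_1^j$. In both cases,

$$\frac{x_j}2\ge\min\Big\{1,\sqrt{x_{j-1}/2}\Big\}.$$

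It follows that

$$\frac{x_n}2\ge m^{-(2C+2)2^{-n}}\ge m^{-2^{-k}}\ge\frac12 .$$

Thus $w_n\ge0$, whereas $w_n=-1$ for the disc. Theorem 2 applies to both friction laws with the same $W$ and $q$, which proves the claim. □

## 5. Complexity of the problem

### 5.1. Computing a solution

We recall the framework of Etessami and Yannakakis [12]. The basic problem of the class FIXP is to find a fixed point of a continuous self-map of a rational polytope. The map is given by an algebraic circuit with rational constants and the operations $+,-,\times,/,\max,\min$ and roots, all defined on the domain.

Reductions transform instances in polynomial time. They recover each coordinate of a solution as a rational affine function of one coordinate of a solution of the new instance. The discrete class $\mathrm{FIXP}_a$ consists of the problems that reduce in polynomial time to computing a point within $2^{-n}$, in the maximum norm, of a solution of a FIXP problem. Here $n$ is given in unary.

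It is proved in [12] that computing a Nash equilibrium of a three-player game is FIXP-complete, and that computing a point within $2^{-n}$ of one is $\mathrm{FIXP}_a$-complete.

**Theorem 5.** *Let $\mu>0$ and $\kappa>\kappa^*$ be rational, and let $\varepsilon$ be the constant in (5). For rational instances of (FC) with $\operatorname{cond}(W)\le\kappa$:*

*(i) computing a solution is FIXP-complete;*

*(ii) computing a rational point within distance $\varepsilon/4$ of a solution, in the maximum norm, is $\mathrm{FIXP}_a$-complete.*

*Both hardness statements hold for instances with the properties in Lemma 3.*

*Proof.* For membership, use the map (2). A suitable rational $R$ is computable in polynomial time, and $\Pi_B(a)=a/\max\{1,\|a\|\}$. By the proof of Lemma 2, the $r$-part of every fixed point solves (FC). This gives membership in both (i) and (ii).

*Hardness in (i).* Take a three-player game. We may assume that each player has at least two strategies. Let $U_{ia}(x)$ be the payoff of strategy $a$ of player $i$, a bilinear function of the other players' probabilities. Scale the payoffs so that $|U_{ia}(x)|\le1/2$ whenever all coordinates of $x$ lie in $[0,1]$.

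Introduce circuit variables $\xi_{ia}$ and $\nu_i$, and write $x_{ia}=(1+\xi_{ia})/2$. Using Lemma 5(i), impose the feedback equation (12)

- on $\xi_{ia}$, with a positive multiple of $\nu_i-U_{ia}(x)$;
- on $\nu_i$, with a positive multiple of $1-\sum_ax_{ia}$.

Consider a solution of this circuit. If $\nu_i=1$, then all $x_{ia}=0$, which violates the equation for $\nu_i$. If $\nu_i=-1$, then all $x_{ia}=1$, which violates it too. Hence $|\nu_i|<1$ and $\sum_ax_{ia}=1$.

If $x_{ia}>0$ and $a'\ne a$, then $x_{ia'}<1$, and (12) gives

$$U_{ia'}(x)\le\nu_i\le U_{ia}(x).$$

Thus $x$ is a Nash equilibrium. By Lemma 4 and Theorem 2, the circuit yields an instance of (FC) in polynomial time. In every solution, $\varepsilon\xi_{ia}$ is a specified force component. This proves (i).

*Hardness in (ii).* We use the angle-doubling method familiar from phase estimation [18]. For each $\xi=\xi_{ia}$, put $\omega=2\arctan\xi$. Append variables that hold

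$$\cos(2^j\omega)\quad\text{and}\quad\sin(2^j\omega),\qquad j=0,\dots,n .$$

For $j=0$, they are obtained by feedback on a new variable $w$ with positive multiples of

$$(1+\xi^2)w-(1-\xi^2)\qquad\text{and}\qquad(1+\xi^2)w-2\xi,$$

respectively. Each later pair is obtained from the preceding pair $(a,b)$ as $([a^2-b^2],[ab+ab])$. The new variables impose no condition on the old ones.

A point within $\varepsilon/4$ of a solution gives each appended variable to within $1/4$. Since $\arcsin(\sqrt2/4)<0.4$, we can compute each $2^j\omega$ modulo $2\pi$ with error at most $1/2$. Call these the coarse estimates.

Suppose that $2^{j+1}\omega$ is known modulo $2\pi$ with error $\delta\le1/2$. Halving gives two candidates for $2^j\omega$, a distance $\pi$ apart, one of which has error at most $\delta/2$. The coarse estimate identifies that candidate, because $1/4+1/2<\pi/2$.

Descending from $j=n$ determines $\omega$ to within $2^{-n-1}$. Hence it determines $x_{ia}=(1+\tan(\omega/2))/2$ to within $2^{-n}$. These computations need only $O(n)$ bits of working precision. This proves (ii). □

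By the reductions in [12], the problem in Theorem 5(ii) is at least as hard as the square-root sum problem and as PosSLP, the problem of deciding the sign of an integer given by an arithmetic circuit.

### 5.2. Deciding whether motion is possible

If $-W^{-1}q\in\operatorname{int}\mathcal Q_\theta^N$, then (FC) has a solution in which every contact sticks, that is, $u=0$. The analogue of strong stability [23] asks whether this is the only solution.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. We use the following theorem of Abrahamsen, Adamaszek and Miltzow [1]. It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$.

**Theorem 6.** *Let $\mu>0$ and $\kappa>\kappa^*$ be rational. For rational instances with $\operatorname{cond}(W)\le\kappa$ and $-W^{-1}q\in\operatorname{int}\mathcal Q_\theta^N$, it is $\exists\mathbb R$-complete to decide whether (FC) has a solution with $u\ne0$. Equivalently, it is $\exists\mathbb R$-complete to decide whether the solution is not unique.*

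*Proof.* The tangential part of (1) is equivalent to $\|\bar r\|\le\mu r_0$ and $\bar r^T\bar u=-\mu r_0\|\bar u\|$. This gives membership.

For hardness, take a system as above. Write its unknowns as $(5+3\xi_l)/4$, with free circuit variables $\xi_l\in[-1,1]$. By Lemma 5(i), a circuit computes a positive multiple $h\in[0,1]$ of the sum of the squared residuals, and then $w=h-1$.

Let $(W,q)$ be the instance given by Lemma 4 and Theorem 2, with $N$ contacts. Let $p$ be the force at the node contact of $w$, and define $\ell$ by

$$\ell^Tr:=\mu p_0+p_1 .$$

Then $\ell^Tr\ge0$ on $\mathcal Q_\theta^N$, and $\ell^Tr=\varepsilon h$ at every solution. So the system is solvable exactly when $(W,q)$ has a solution with $\ell^Tr=0$.

We add one contact, which switches between the load $q$ and a load that clamps every contact. Denote its force by $s$ and its velocity by $v$, and put $z=-s_1$ and $g=\mu s_0+s_1$. Let $e\in\mathbb R^{3N}$ have all blocks equal to $(1;0;0)$. Define the new instance by the gradient of

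$$\frac12r^TWr+\eta\,r^T\big((1-z)q-zWe\big)+\frac12(g^2+cz^2+cs_2^2)-cz-\eta\,g\,(z+\ell^Tr),$$

where $\eta>0$ is small. With $G:=g-\eta(z+\ell^Tr)$, the velocities are

$$\begin{aligned}u&=Wr+\eta\big((1-z)q-zWe-g\ell\big),\\ v_0&=\mu G,\qquad v_1=G+c(1-z)+\eta g+\eta\,r^T(q+We),\qquad v_2=cs_2.\end{aligned} \tag{13}$$

Below, the constants in $O(\cdot)$ depend on $\mu$ and $\kappa$, and at most polynomially on $N$, but not on $\eta$. A rational $\eta$ that is a sufficiently small inverse polynomial in $N$ therefore meets all requirements.

The new matrix is $\operatorname{diag}(W,W_0)+O(\eta)$. By Lemma 3 and (5), it is positive definite with condition number below $\kappa$. All solutions of the new instance have norm $O(1)$, and so does the solution of the linear system $u=0$, $v=0$.

*The sticking solution exists.* Suppose that $u=0$ and $v=0$. Then (13) gives

$$s_2=0,\qquad g=O(\eta),\qquad z=1+O(\eta),\qquad r=\eta e+O(\eta^2).$$

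Thus $r\in\operatorname{int}\mathcal Q_\theta^N$. Moreover, $g=\eta(z+\ell^Tr)>0$, so $\mu s_0=g+z>|s_1|$. Hence $s\in\operatorname{int}\mathcal Q_\theta$, as the theorem requires.

*Solutions with $s=0$.* In this case $u=Wr+\eta q$ and $v_0=-\mu\eta\,\ell^Tr$. Therefore $(r;0)$ is a solution exactly when $r/\eta$ solves $(W,q)$ and $\ell^Tr=0$. Every such solution has $u\ne0$, because the relays slide.

*Solutions with $s\ne0$.* Now $s_0>0$, so $G=0$. Lemma 1(ii) gives $s_2=v_2=0$.

If $v_1>0$, then $g=0$ and $z=\mu s_0>0$. This implies $G<0$, a contradiction. If $v_1<0$, then $z=-\mu s_0<0$, and (13) gives $v_1\ge c-O(\eta)>0$, again a contradiction.

Hence $v=0$. As before, $g=O(\eta)$ and $z=1+O(\eta)$, so

$$u=W(r-\eta e)+O(\eta^2).$$

Since $r^Tu\le0$ and $e^Tu\ge0$, we have $(r-\eta e)^Tu\le0$. Positive definiteness of $W$ gives $r=\eta e+O(\eta^2)$. Thus $r\in\operatorname{int}\mathcal Q_\theta^N$, and $u=0$ by Lemma 1(iii). This is the sticking solution.

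Consequently, the new instance has a moving solution exactly when the given system is solvable. □
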